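# Polynomial Concepts under the Uniform Distribution Need Test Sets as Large as Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate testing, a finite set of points must distinguish a known target concept from every concept in its class that differs from it by more than $\epsilon$. For a well-behaved class of VC-dimension $d$, a random sample of $O(\frac d\epsilon\log\frac1\epsilon)$ points is a test set. We prove that this bound is tight for a standard geometric class under the uniform distribution. For any $N$ points in $[0,1]^5$, with $N$ large, there is a polynomial of degree at most 14 that is negative at all of the points and positive on a part of the cube of volume $\Omega(\frac{\log N}{N})$. More generally, let $d$ be the VC-dimension of the concepts in $[0,1]^5$ defined by one polynomial inequality of degree at most $D$, where $D\ge14$. We show that for all sufficiently small $\epsilon$, the smallest test set for the whole cube has size $\Theta(\frac d\epsilon\log\frac1\epsilon)$, with absolute constants. For these classes, testing a known concept therefore takes more examples than PAC learning an unknown one, by a factor of order $\log\frac1\epsilon$.

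## 1 Introduction

A testing algorithm has several advantages over a learning algorithm. It knows the target concept, it knows the distribution, and it chooses its own examples. Romanik [Rom97], who introduced the model of approximate testing, showed how much these advantages can be worth under the uniform distribution: six points test an orthogonal rectangle, and $2n$ points test a convex $n$-gon, whatever the error bound. Her general result [Rom97, Theorem 6.1] is that every well-behaved class of finite VC-dimension $d$ is testable. The size available in this generality is $O(\frac d\epsilon\log\frac1\epsilon)$. It comes from the $\epsilon$-net theorem [HW87, BEHW89], which uses random points and so makes no use of the tester's advantages.

In this paper we show that the general bound cannot be improved in the setting of Romanik's examples, where the distribution is uniform and the concepts have a simple algebraic description. Our concepts lie in the five-dimensional cube, and each is defined by one polynomial inequality. The allowed degree can be any number from 14 on.

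Lower bounds for $\epsilon$-nets have been studied extensively. Komlós, Pach and Woeginger [KPW92] showed that the $\epsilon$-net theorem is tight for abstract set systems. Alon [Alo12] gave the first superlinear bound for a simple geometric class. Pach and Tardos [PT13] gave tight bounds for several geometric classes, and Hoshen and Samotij [HS26] recently did so for lines in the plane. In all of these results the distribution is supported on a finite set that is constructed for the given $\epsilon$. For the uniform distribution on a cube, Bukh, Matoušek and Nivasch [BMN11] proved a superlinear bound for stair-convex sets, but that class has infinite VC-dimension. To our knowledge, the $\epsilon$-net theorem had not been shown to be tight for the uniform distribution and a class defined by polynomials of bounded degree.

Our proof draws on several earlier ideas. As in [PT13], points act as dyadic rectangles of equal area. As in [BMN11], a set gains its volume from many boxes of different shapes. We use Haar functions in the tradition of Roth [Rot54], and we count cuts by a Peierls argument; see [Tim07] for the connectivity of minimal cuts, and [AHKWW14] for dyadic rectangles chosen independently. We also compare thin tubes with thick ones, as in the high-low method [GSW19], and we use the near independence of widely separated scales, as in [PS10]. The main difficulty is that test points need not look random. They may be clustered at every scale, and a tight bound can afford to lose only a constant number of scales for each point.

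Section 2 gives the definitions and states the results. Section 3 proves a structure theorem for coverings by dyadic rectangles, and Section 4 constructs polynomials that turn a test set into such a covering. Section 5 deals with clustered test points, and Section 6 shows that the remaining points behave almost independently. Section 7 completes the proofs, and Section 8 lists open problems.

## 2 Test Sets for Polynomial Concepts

The domain is $[0,1]^5$, and error is measured by volume.

**Definition.** For a real polynomial $f$ in five variables, let $[f]=\{p\in[0,1]^5\mid f(p)\ge0\}$. Class $Q_D$ consists of the concepts $[f]$ with $\deg f\le D$. Its VC-dimension is $d=\binom{D+5}5$.

**Definition [Rom97].** A finite set $S\subseteq[0,1]^5$ is a *test set* for $[f]$ with respect to $Q_D$, with error bound $\epsilon$, if every concept of $Q_D$ that agrees with $[f]$ on $S$ differs from $[f]$ on a set of volume at most $\epsilon$. It is a *generic test set* if it is a test set for every concept of $Q_D$.

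Let $m_D(f,\epsilon)$ be the smallest size of a test set for $[f]$. A lower bound on this number applies to every testing algorithm. The known upper bound is as follows.

**Theorem 2.1 [HW87, BEHW89]** *For a well-behaved class of VC-dimension $d\ge1$, any target, and $\epsilon\le\frac12$, a random sample of $O(\frac d\epsilon\log\frac1\epsilon)$ points is a test set with probability at least $\frac12$.*

The symmetric differences of concepts form a class of VC-dimension $O(d)$, so $Q_D$ also has generic test sets of this order. We prove the following two theorems.

**Theorem 2.2** *There is an absolute constant $c>0$ such that, for all large $N$ and every set $S$ of at most $N$ points in $[0,1]^5$, some polynomial of degree at most 14 is negative on $S$ and positive on a subset of $[0,1]^5$ of volume at least $c\frac{\log N}N$.*

**Theorem 2.3** *There are absolute constants $c,C>0$ with the following property. If $D\ge14$, $\epsilon<\epsilon_0(D)$, and $f$ is any nonzero polynomial of degree at most $D-14$, then*
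$$c\,\frac{(D-\deg f)^5}{\epsilon}\log\frac1\epsilon\ \le\ m_D(f,\epsilon)\ \le\ C\,\frac{D^5}{\epsilon}\log\frac1\epsilon .$$

Thus for the whole cube, for a halfspace when $D\ge15$, and for a ball when $D\ge16$, an optimal test set is smaller than a random generic one by only a constant factor. By contrast, a PAC learner that may output a hypothesis outside the class needs only $O(d/\epsilon)$ examples at constant confidence [Han16].

## 3 Coverings by Dyadic Rectangles

In this section we show that any covering of the square by dyadic rectangles of equal area contains many rectangles that lie close together. We write $\#A$ for cardinality and $|x|$ for the maximum norm. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Dyadic intervals and cubes are half-open. Fix a large integer $n$.

**Definition.** For $0\le j\le n$, a *cell of level $j$* is a dyadic rectangle in $[-2,3)^2$ of width $2^{-j}$ and height $2^{j-n}$. Two distinct cells are *adjacent* if their closures meet and their levels differ by at most one.

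There are $25(n+1)2^n$ cells. Walks and distances between cells refer to the adjacency graph. Its degrees are less than an absolute constant $\Delta$.

**Theorem 3.1** *There is an absolute constant $K$ with the following property. Let $\mathcal O$ be a set of cells such that every point of $[0,1)^2$ lies in a cell at distance at most 2 from $\mathcal O$. Then for some $k\ge2^n/K$, there is a walk of at most $Kk$ steps that visits $k$ distinct, pairwise nonadjacent members of $\mathcal O$.*

**Proof:** Until the last paragraph we use only cells contained in $[0,1)^2$. Let $\mathcal B$ consist of those within distance 2 of $\mathcal O$.

*Step 1: A signed tiling.* Form a directed graph whose vertices are a source, a sink, and the dyadic rectangles of area $2^{1-n}$ in the square. A cell of level $j$ is an edge from the rectangle obtained by doubling its width to the one obtained by doubling its height. If $j=0$ the edge starts at the source, and if $j=n$ it ends at the sink. The paths from source to sink are exactly the sequences of $n+1$ cells through a common point. Hence every such path meets $\mathcal B$.

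Let $\mathcal A$ be the set of vertices reachable from the source without using $\mathcal B$. Put $\sigma(R)=1$ if the edge $R$ leaves $\mathcal A$, $\sigma(R)=-1$ if it enters $\mathcal A$, and $\sigma(R)=0$ otherwise. Then
$$\sum_R\sigma(R)\mathbf 1_R=1\ \text{ on }[0,1)^2,\qquad \sigma(R)=1\Rightarrow R\in\mathcal B.$$
Among all $\{-1,0,1\}$-valued functions with these two properties, choose one whose support $\mathcal C$ is smallest. Integration gives $\sum\sigma(R)=2^n$. So $\#\mathcal C\ge2^n$, and at least half of $\mathcal C$ belongs to $\mathcal B$.

*Step 2: Every nonempty proper subset $I$ of $\mathcal C$ is within distance $3(\log_2\#I+2)$ of $\mathcal C\setminus I$.* By minimality, $s=\sum_{R\in I}\sigma(R)\mathbf 1_R$ is not zero. It has a finite expansion in the product Haar basis. In one variable, call a basis function *finer* than another if its support is strictly contained in the other's support, or if it is nonconstant and the other is constant. Choose a term $\chi_1(a)\chi_2(b)$ of the expansion such that no other term is equal or finer in both factors. Let $P=J_1\times J_2$ be its support.

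If $\chi_i$ is constant, let $\partial_i$ be the identity. Otherwise let $\partial_i$ act in the $i$th variable by $\partial_i f(x)=f(x)-f(x+\frac12\mathrm{length}(J_i))$, for $x$ in the left half of $J_i$. The operator $\partial=\partial_1\partial_2$ produces a function on a rectangle $P'$ with at least a quarter of the area of $P$. It annihilates all other terms of the expansion, so $\partial s$ is a nonzero constant. It also annihilates $\mathbf 1_R$ for every cell $R\not\subseteq P$.

It follows that, for each point of $P'$, one of the points at which $\partial$ evaluates $s$ lies in a member of $I$ contained in $P$. These members therefore cover an area at least that of $P'$. Thus $P$ has area $2^{t-n}$ with $t\le\log_2\#I+2$.

The rectangle $P$ also contains a member of $\mathcal C\setminus I$. This is clear if both $\chi_i$ are constant, and otherwise it follows from $\partial(1-s)\ne0$. Finally, any two cells in $P$ are within distance $3t$. Indeed, the first is within $t$ steps of a cell that crosses $P$ horizontally, and the second is within $t$ steps of a cell that crosses $P$ vertically. These two cells intersect, so they are within $t$ steps of each other.

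*Step 3: The walk.* At stage $t=0,1,\dots$, join the members of $\mathcal C$ that are within distance $3(t+2)$. By Step 2, every component other than $\mathcal C$ itself has more than $2^t$ members. So $\mathcal C$ has a spanning tree of total length at most
$$6\,\#\mathcal C+\sum_{t\ge0}3(t+3)2^{-t}\,\#\mathcal C\lesssim\#\mathcal C.$$
Traverse this tree, making a detour of at most four steps from each member of $\mathcal B\cap\mathcal C$ to a member of $\mathcal O$ and back. The walk visits at least $\#\mathcal C/(2\Delta^2)$ distinct members of $\mathcal O$, and a fraction at least $1/\Delta$ of them are pairwise nonadjacent. □

## 4 The Competing Concepts

Let $S\subseteq[0,1]^5$ have at most $N=2^{100n}$ points. Let $\theta\in(0,1)$ be a small absolute constant, to be chosen in Sections 6 and 7. Implied constants do not depend on $\theta$, and $n$ is large in terms of $\theta$. Let $B$ be the least power of two with $B\ge n^{20}$, and put
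$$H=B^3,\qquad v=\frac\theta{nN},\qquad \Lambda=2\cdot70^5N .$$
Note that $Nv\asymp\Lambda v\asymp\theta/n$.

We will define a polynomial for each $(a,b)\in[0,1)^2$ so that each test point rules out only the neighborhood of one cell. If all the polynomials are ruled out, then Theorem 3.1 gives a walk on which such cells are dense. The rest of the proof shows that there is no such walk when the coordinates are suitably chosen.

### 4.1 Random Coordinates

Write $p=(\bar p,u)\in\mathbb R^4\times\mathbb R$. Given $\gamma\in\mathbb R^4$, a $4\times5$ matrix $M$, and numbers $e,u_0$, define
$$F(p)=(X,Y,Z,W)=\bar p-\gamma-Mp-(0,eu^2,0,0),\qquad U(p)=u-u_0,\qquad \Phi=(F,U).$$
Let $\Omega$ be the set of parameters for which $u_0$ and the entries of $\gamma$ lie in $[0.4,0.6]$, while $e$ and the entries of $M$ lie in $[-0.01,0.01]$. In the larger set $\Omega^+$, $u_0$ and $\gamma$ are arbitrary and the other entries lie in $[-0.03,0.03]$. Let $\Pr$ be Lebesgue measure on the parameters, normalized so that $\Pr(\Omega)=1$. Events are subsets of $\Omega$ unless we say otherwise.

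On $\Omega^+$, for all $p,q$ in the cube,
$$|\Phi(p)-\Phi(q)-(p-q)|\le\tfrac14|p-q|. \tag{1}$$
In particular,
$$|F(p)-F(q)|<\tfrac34|p-q|\quad\Longrightarrow\quad|p-q|=|u(p)-u(q)|. \tag{2}$$

**Definition.** For $(a,b)\in[0,1)^2$, let $\rho_1,\dots,\rho_7$ be the ratios
$$\frac{X-aZ}{W},\quad\frac{2^n(Y-bW)}{Z},\quad\frac WZ,\quad\frac{2^{-n}Z}{W},\quad2^{23n}Z,\quad\frac{2^{-24n}}Z,\quad\frac{UZ^2W^2}{2^nv},$$
and let $g_{a,b}=Z^2W^2(1-\sum_i\rho_i^2)$.

**Proposition 4.1** *For parameters in $\Omega$, $g_{a,b}$ is a polynomial in $p$ of degree at most 14, with coefficients of absolute value at most $2^{200n}$. The subset of $\mathbb R^5$ where it is positive lies in $(0,1)^5$ and has diameter at most $3\cdot2^{-n}$. It is at least $2^{-100n}$ on a set of volume $\gtrsim\theta n/N$.*

**Proof:** The factor $Z^2W^2$ clears all denominators. The function $Y$ is quadratic and $X,Z,W,U$ are affine, so expanding gives the first statement.

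If $g_{a,b}(p)>0$, then $ZW\ne0$ and all $|\rho_i|<1$. Hence $Z^2W^2>2^{-98n}$ and $|\Phi(p)|\le2^{-n}$. The map $\Phi$ is a bijection of $\mathbb R^5$ with constant Jacobian $\asymp1$. Solving first for $u$ and then for $\bar p$ shows that $p$ is within $0.1$ of $(\gamma,u_0)$. The bound on the diameter follows from (1).

Where all $|\rho_i|\le\frac13$, we have $g_{a,b}\ge\frac29Z^2W^2\ge2^{-100n}$. For fixed admissible $Z,W$, these conditions allow a volume $8v/(27|ZW|)$ of triples $(X,Y,U)$. Each of $\log|Z|$ and $\log|W/Z|$ ranges over an interval of length $\asymp n$. So the total volume is $\asymp vn^2=\theta n/N$. □

### 4.2 Cells and Needles

A *scale* is one of the $n$ powers of two $\zeta$ with $2^{-24n}\le\zeta<2^{-23n}$. For a level $j$ and a number $\zeta>0$, put
$$\mu=2^{-n-2j}\zeta^4,\qquad\ell=v/\mu,\qquad h=2^{-n-7}\zeta,$$
$$\varphi_{j,\zeta}(r)=\max(1,r/h)\,\max(1,2^jr/\zeta)^2\,\max(1,r/\zeta).$$
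We have $\varphi_{j,\zeta}(r)\ge r^4/\mu$. If $\zeta$ is a scale, then $2^{-8n}\le\ell\le2^{-n}$.

For a cell $R$ of level $j$ with lower left corner $(a_R,b_R)$, define the norm
$$\|(X,Y,Z,W)\|_R=\max\big(2^j|X-a_RZ|,\ 2^n|Y-b_RW|,\ |Z|,\ 2^j|W|\big).$$
It satisfies $\frac14|\xi|\le\|\xi\|_R\le2^{n+2}|\xi|$. The norms of adjacent cells agree up to an absolute factor.

**Definition.** Let $R$ be a cell of level $j$ and let $\zeta$ be a scale. A point $p$ *occupies $R$ at scale $\zeta$* if its coordinates satisfy
$$\zeta\le|Z|<2\zeta,\qquad2^{-j}\le|W/Z|<2^{1-j},\qquad(X/Z,Y/W)\in R,\qquad|U|\le\ell.$$
The pair $\tau=(R,\zeta)$ is a *needle* of $R$. A point $p$ *lies in* $\tau$ if $\|F(p)\|_R\le5\zeta$ and $|U(p)|\le2\ell$. We write $\zeta_\tau,\mu_\tau,\ell_\tau,\varphi_\tau$ for the associated quantities.

A point that occupies $R$ at scale $\zeta$ has $\|F(p)\|_R\le4\zeta$, so it lies in $(R,\zeta)$. A point that lies in $(R,\zeta)$ has $|F(p)|\le20\zeta$ and $|\Phi(p)|\le2\ell$.

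**Lemma 4.2** *(a) If $g_{a,b}(p)>0$, then $p$ occupies a cell within distance 2 of a cell containing $(a,b)$.*

*(b) If $p$ occupies $R$ at scale $\zeta$, $p'$ occupies $R'$ at any scale, and $\|F(p)-F(p')\|_R\le\zeta/8$, then $R$ and $R'$ are equal or adjacent.*

**Proof:** (a) The conditions $|\rho_i|<1$ for $3\le i\le6$ give a level $j$ and a scale $\zeta$. The other three give $|X/Z-a|<2^{1-j}$, $|Y/W-b|<2^{j-n}$ and $|U|<\ell$.

(b) Use primes for the coordinates of $p'$. The numbers $Z',W'$ agree with $Z,W$ up to relative error $\frac18$, so the levels differ by at most one. With $A=X-a_RZ$ and $A'=X'-a_RZ'$,
$$\Big|\frac{X'}{Z'}-\frac XZ\Big|=\frac{|(A'-A)-(A/Z)(Z'-Z)|}{|Z'|}\le\tfrac27\,2^{-j}.$$
Similarly, $|Y'/W'-Y/W|\le\frac27\,2^{j-n}$. If the closures of $R$ and $R'$ were disjoint, they would be separated by at least $2^{-j-1}$ horizontally or $2^{j-n-1}$ vertically. □

**Lemma 4.3** *The following bounds hold on $\Omega^+$, for all needles $\tau$ and $\tau'=(R',\zeta')$.*

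*(a) For a subset of $S$ of diameter at most $r\le\ell_\tau$, the event that one of its points lies in $\tau$ has measure $\lesssim v\varphi_\tau(r)$.*

*(b) Let $p,q\in S$ with $r=|p-q|>0$. The pairs $(M,e)$ for which $F(q)-F(p)$ belongs to a given translate of $\{\|\xi\|_{R'}\le5\zeta'\}$ have measure $\lesssim1/\varphi_{\tau'}(r)$. Consequently,*
$$\Pr(p\text{ lies in }\tau\text{ and }q\text{ lies in }\tau')\lesssim v/\varphi_{\tau'}(r)\le v\mu_{\tau'}/r^4 .$$

**Proof:** The ball $\{\|\xi\|_R\le5\zeta\}$ becomes a box after a shear that preserves volume and distorts distances by a factor of at most 4. The sides of the box are comparable to $2^{-j}\zeta,\ h,\ \zeta,\ 2^{-j}\zeta$. So the $2r$-neighborhood of the ball has volume $\lesssim\mu\varphi_{j,\zeta}(r)$, and the ball meets any cube of side $r$ in volume $\lesssim r^4/\varphi_{j,\zeta}(r)$.

For (a), fix $M,e$, use (1), and integrate over $(\gamma,u_0)$. For (b), vary the column of $M$ that multiplies a largest coordinate of $q-p$. Then $F(q)-F(p)$ ranges uniformly over a cube of side $0.06r$, which gives the first bound. For the second, replace the variables $(\gamma,u_0)$ by $\Phi(p)$, which must belong to a set of volume $\asymp v$. □

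## 5 Clustered Test Points

In this section we sort the points of $S$ according to how they cluster. The sorting does not depend on the random parameters. We then bound the probability that clustering spoils a given cell.

### 5.1 Clusters

For $p\in S$, let $r_p$ be the largest $r$ such that at least $\Lambda r^5$ points of $S$ are within distance $r$ of $p$. Then $r_p\ge\Lambda^{-1/5}\gtrsim2^{-20n}$.

By the Vitali covering argument, we can select points $o_i\in S$ whose closed balls of radii $r_i=r_{o_i}$ are disjoint and have the following property. For each $p\in S$ there is an $i$ with $r_p\le r_i$ such that the ball of radius $r_p$ about $p$ lies in the ball of radius $3r_i$ about $o_i$.

**Definition.** The *cluster* $S_i$ is the set of points of $S$ within distance $4r_i$ of $o_i$. Let $G$ be the event that $|\Phi(o_i)|\ge7r_i$ for all $i$.

Disjointness gives $\sum\Lambda r_i^5\le N$. Therefore
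$$\sum_i\#S_i\le4^5N,\qquad\Pr(G)\ge1-\sum_i(70r_i)^5\ge\tfrac12 .$$
Suppose that $G$ holds and a point of $S_i$ lies in $\tau$. By (1), $7r_i\le2\ell_\tau+5r_i$, so $r_i\le\ell_\tau$. In particular,
$$\text{on }G,\text{ every }p\in S\text{ that lies in }\tau\text{ has }r_p\le\ell_\tau. \tag{3}$$

**Definition.** A cell $R$ is *crowded* if some cluster contains points $p,q$ such that $p$ occupies $R$ at a scale $\zeta$, and $q$ occupies, at a scale at most $\zeta$, a cell whose distance from $R$ is between 2 and $16K$.

**Lemma 5.1** *For every cell $R$, $\Pr(G\text{ holds and }R\text{ is crowded})\lesssim\theta/n$.*

**Proof:** Fix $M,e$ and a cluster $S_i$. The metric $\|F(p)-F(q)\|_R$ on $S_i$ does not depend on $\gamma$ or $u_0$. Choose maximal $t$-separated subsets $T_t$ in this metric, for powers of two $t$, with $T_{2t}\subseteq T_t$.

Let $p,q,\zeta$ be as in the definition. Since adjacent cells have comparable norms, $\|F(p)\|_R$ and $\|F(q)\|_R$ are at most $\Gamma\zeta$, where $\Gamma$ is an absolute constant that we take to be a power of two. Each of $p,q$ is within $\zeta/16$ of a point of $T_{\zeta/16}$. These two points are distinct by Lemma 4.2(b). Their images under $F$ have norm less than $2\Gamma\zeta$, so they cannot both belong to $T_{4\Gamma\zeta}$. Hence $\gamma$ lies in a set of volume $\lesssim\mu\,\#(T_{\zeta/16}\setminus T_{4\Gamma\zeta})$.

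On $G$ we have $r_i\le\ell$, so $u_0$ lies in an interval of length $10\ell$. Each point belongs to $T_{\zeta/16}\setminus T_{4\Gamma\zeta}$ for $O(1)$ scales. Summing over scales and clusters gives probability $\lesssim v\sum\#S_i\lesssim\theta/n$. □

### 5.2 Young and Old Points

We next thin out $S$ by a discrete version of Frostman's construction. Take the powers of two $\zeta\le1$ in decreasing order, starting from empty sets at $\zeta=2$. Extend $V_{2\zeta}$ to a maximal subset $V_\zeta\subseteq S$ whose pairwise distances are at least $h=2^{-n-7}\zeta$.

Call a dyadic cube of side $r$ *heavy* if it contains at least $\Lambda r^5$ points of $S$. Each of these points has $r_p\ge r$. For each level $j$, extend $A_{j,2\zeta}$ to a maximal subset $A_{j,\zeta}\subseteq V_\zeta$ that has at most $\varphi_{j,\zeta}(r)$ points in every heavy cube of side $r$. This is possible because $\varphi_{j,2\zeta}\le\varphi_{j,\zeta}$.

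**Definition.** Let $\tau$ be a needle of level $j$ and scale $\zeta$. A point $p$ is

- *rejected* for $\tau$ if $p\in V_\zeta\setminus A_{j,\zeta}$;
- *old* for $\tau$ if $p\in A_{j,H\zeta}$ and $r_p\le\ell_\tau/H$;
- *young* for $\tau$ if $p\in A_{j,\zeta}$ and $r_p\le\ell_\tau$, but $p$ is not old.

A cell is *swamped* if, for one of its needles $\tau$, a point rejected for $\tau$ lies in $\tau$.

By (3), on $G$ every point of $V_\zeta$ that lies in $\tau$ is of one of these three kinds. For a fixed level, a point is young at $O(\log H)=O(\log n)$ scales, because the sets $A_{j,\zeta}$ are nested and $\ell$ is proportional to $\zeta^{-4}$.

**Lemma 5.2** *For every cell $R$, $\Pr(G\text{ holds and }R\text{ is swamped})\lesssim\theta/n$.*

**Proof:** Let $R$ have level $j$, and fix a scale $\zeta$. The numbers $\varphi_{j,\zeta}(r)$ are integers when $r$ is a power of two. By maximality, a rejected point lies in a heavy cube that has exactly $\varphi_{j,\zeta}(r)$ points of $A_{j,\zeta}$, where $r$ is its side. This cube contains two points of $V_\zeta$, so $r\ge2h$ and $\varphi_{j,2\zeta}(r)\le\frac12\varphi_{j,\zeta}(r)$.

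The maximal cubes of this kind are disjoint, so they satisfy
$$\sum\varphi_{j,\zeta}(r)\le2\,\#(A_{j,\zeta}\setminus A_{j,2\zeta}).$$
By (3), only those with $r\le\ell$ matter on $G$. Apply Lemma 4.3(a) to each of them and sum over $\zeta$. The total is $\lesssim vN$. □

**Lemma 5.3** *Let $\tau$ be a needle, and let $p$ be old for some needle of scale at least $\zeta_\tau/B$. For $0<s\le1$,*
$$\sum_{\substack{q\text{ old for }\tau\\0<|p-q|\le s}}\frac1{\varphi_\tau(|p-q|)}\lesssim\frac{nB}H+\frac{\Lambda v\,s}{\ell_\tau}.$$

**Proof:** Let $j,\zeta,h,\mu$ belong to $\tau$. Both $p$ and $q$ lie in $V_{H\zeta/B}$, so $|p-q|\ge Hh/B$. For a power of two $r\ge Hh/B$, the points with $r\le|p-q|<2r$ lie in $O(1)$ dyadic cubes of side $r$. Whether or not such a cube is heavy, the number of old points in it is at most
$$\varphi_{j,H\zeta}(r)+\Lambda r^5\le\varphi_\tau(r)\,(B/H+\Lambda\mu r).$$
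Now sum over the $O(n)$ values of $r\le s$. □

## 6 Independence along Short Walks

We now show that the old points are unlikely to appear in many cells of a walk of length about $\log n$. When we speak of an old or young point in a needle, we mean one that is old or young for that needle.

**Definition.** The *widening* of $\tau=(R,\zeta)$ is obtained by relaxing the condition $2^n|Y-b_RW|\le5\zeta$ to $2^n|Y-b_RW|\le B\zeta$. The needle $\tau$ is *overfull* if its widening contains more than $C_0B\Lambda v$ points that are old for $\tau$.

**Lemma 6.1** *If $C_0$ is a large enough absolute constant, then each needle is overfull with probability at most $n^{-18}$.*

**Proof:** Let $E\subseteq\mathbb R^4$ be the cross-section of the widening, and put $s=\ell/H$. The set $E$ is convex and symmetric, has volume $\asymp B\mu$, and lies in $[-s,s]^4$. Let $\psi_1$ and $\psi_0$ be the uniform probability densities on $E$ and $[-s,s]^4$. Put $I_i=\sum\psi_i(F(p))$, where the sum is over old points with $|U(p)|\le2\ell$. The number of old points in the widening is $\mathrm{vol}(E)\,I_1$.

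By (1), the points that contribute to $I_0$ lie in $O(\ell/s)$ sets of diameter $3s$. Old points have $r_p\le s$, so each such set contains $O(\Lambda s^5)$ of them. Thus $I_0\lesssim\Lambda\ell$ always holds, and it is enough to bound $\Pr(|I_1-I_0|>\Lambda\ell)$.

We can only increase the integral of $(I_1-I_0)^2$ by letting $(\gamma,u_0)$ range over $\mathbb R^5$ and giving the last column of $M$ a fixed Lipschitz weight $\eta$. Here $0\le\eta\le1$, $\eta=1$ on $[-0.01,0.01]^4$, and $\eta=0$ outside $[-0.03,0.03]^4$. Let $\Psi=(\psi_1-\psi_0)*(\psi_1-\psi_0)$. This function has integral zero, has $L^1$ norm at most 4, and is supported in $[-2s,2s]^4$. Expanding the square gives
$$\mathbb E(I_1-I_0)^2\lesssim\ell\sum_{p,q}\max(0,\kappa_{pq}),\qquad\kappa_{pq}=\int\Psi(F(q)-F(p))\,\eta\,dM\,de,$$
where the sum is over old pairs with $|u(p)-u(q)|\le4\ell$. Fix $p$ and write $r=|p-q|$. There are two cases.

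*Case 1: $r>4s$.* By (2), $\kappa_{pq}=0$ unless $r=|u(p)-u(q)|$. In that case, change variables from the last column of $M$ to $F(q)-F(p)$. The resulting weight has Lipschitz constant $O(r^{-5})$. Since $\int\Psi=0$, we get $|\kappa_{pq}|\lesssim s/r^5$. Fewer than $\Lambda r^5$ points are within distance $r$ of $p$, so these terms sum to $O(\Lambda s\log H)$.

*Case 2: $r\le4s$.* Here we use
$$\Psi\le\psi_0*\psi_0+\psi_1*\psi_1\le(2s)^{-4}+\mathbf 1_{2E}/\mathrm{vol}(E).$$
The first term contributes $O(\Lambda s)$ in total. The set $2E$ is covered by $O(B)$ translates of $\{\|\xi\|_R\le5\zeta\}$. By Lemmas 4.3(b) and 5.3, the second term, including $q=p$, contributes
$$\lesssim\frac1{B\mu}\Big(1+B\cdot\frac{nB+\Lambda v}H\Big)\lesssim\frac1{B\mu}.$$

Summing over $p$ and applying Markov's inequality, we obtain
$$\Pr(|I_1-I_0|>\Lambda\ell)\lesssim\frac{N\ell}{(\Lambda\ell)^2}\Big(\Lambda s\log H+\frac1{B\mu}\Big)\lesssim\frac{\log H}H+\frac n{\theta B}.$$
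This proves the lemma for large $n$. □

Put $L=\lfloor\log n/(100\log\Delta)\rfloor$ and $m=\lceil L/(16K)\rceil$. At most $\Delta^L\le n^{0.01}$ cells are within distance $L$ of a given cell.

**Definition.** A cell $R_0$ is *bad* if one of the following happens among the needles of the cells within distance $L$ of $R_0$.

- **(B1)** Some needle is overfull.
- **(B2)** There are young points $p$ in $\tau$ and $q$ in $\tau'$ with $\ell_\tau\le\ell_{\tau'}$ and $|p-q|>r_q$.
- **(B3)** There are three distinct old points, in needles whose scales are pairwise within a factor $B$.
- **(B4)** Some walk of at most $L$ steps from $R_0$ visits $m$ distinct cells, each with a needle that contains an old point, and the scales of these $m$ needles differ pairwise by factors greater than $B$.

**Proposition 6.2** *If $\theta$ is a small enough absolute constant, then each cell is bad with probability $\lesssim n^{-1.2}$.*

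**Proof:** There are at most $n^{1.01}$ relevant needles, so Lemma 6.1 bounds the probability of (B1). For the other events, note that by (1), points in needles with $\ell_\tau\le\ell_{\tau'}$ are within distance $6\ell_{\tau'}$ of each other.

*Event (B2).* Each point is young for $O(n^{0.01}\log n)$ relevant needles. For fixed $q$ and $\tau'$, the definition of $r_q$ gives
$$\sum_{p:\ r_q<|p-q|\le6\ell_{\tau'}}\frac{v\mu_{\tau'}}{|p-q|^4}\lesssim v\mu_{\tau'}\Lambda\ell_{\tau'}=\Lambda v^2 .$$
By Lemma 4.3(b), the probability of (B2) is $\lesssim(n^{0.01}\log n)^2N\Lambda v^2\lesssim n^{-1.9}$.

*Event (B3) without (B1).* Name the points $p_1,p_2,p_3$ and their needles $\tau_1,\tau_2,\tau_3$ so that $\ell_1\le\ell_2\le\ell_3$. Fix two of the needles $\tau_i,\tau_k$ with $i<k$, and let $n^{-1/4}\le\lambda\le6$. By Lemmas 4.3(b) and 5.3, the number of pairs of distinct old points in these needles at distance at most $\lambda\ell_k$ has integral over $\Omega^+$
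$$\lesssim Nv\,(nB/H+\lambda\Lambda v)\lesssim\lambda n^{-2}. \tag{4}$$
There are $O(n^{1.02}\log n)$ admissible pairs of needles. So the probability that (B3) holds with $p_3$ within $n^{-1/4}\ell_3$ of $p_1$ or $p_2$ is $\lesssim n^{-1.2}$.

Now fix $\tau_1,\tau_2,\tau_3,p_1,p_2$. Let $\mathcal E\subseteq\Omega$ be the event that $p_1$ and $p_2$ lie in their needles, $\tau_3$ is not overfull, and $\tau_3$ contains an old point $p_3$ farther than $n^{-1/4}\ell_3$ from both. For a parameter vector $\omega$, let $\omega_t$ be obtained by adding
$$t\,(u-u(p_1))(u-u(p_2))$$
to $Y$. This is a translation of the parameter space. It changes each entry by at most $2|t|$, and it leaves $\Phi(p_1)$ and $\Phi(p_2)$ fixed. Thus the set $\{t\in[0,0.01]\mid\omega_t\in\mathcal E\}$ is empty unless $\omega\in\Omega^+$ and $p_1,p_2$ lie in their needles at $\omega$. We claim that its length is always $\lesssim\Lambda v\,n^{1/2}$.

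Let $w=2^{-n}\zeta_{\tau_3}$, and consider an interval of values of $t$ of length $\delta=Bw/(32\ell_3^2)<0.01$. Over this interval, the $Y$-coordinate of a point with $|U|\le2\ell_3$ moves by at most $Bw/2$. If the interval contains a value $t^*$ with $\omega_{t^*}\in\mathcal E$, then every point that can serve as $p_3$ during the interval lies in the widening of $\tau_3$ at $t^*$. So there are at most $C_0B\Lambda v$ such points. By (2), the $Y$-coordinate of each moves at speed at least $n^{-1/2}\ell_3^2$. Each therefore stays in $\tau_3$ for a time at most $10wn^{1/2}/\ell_3^2=320\,\delta n^{1/2}/B$. Summing over the intervals proves the claim.

By Fubini's theorem, $\Pr(\mathcal E)$ is $O(n^{-1/2})$ times the measure in $\Omega^+$ of the event that $p_1,p_2$ lie in their needles. Sum over $p_1,p_2$, using (4) with $\lambda=6$, and then over the $O(n^{1.03}\log^2n)$ admissible triples of needles. The result is $\lesssim n^{-1.4}$.

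*Event (B4) without (B1).* Fix the $m$ needles in order of decreasing scale, and put $w_i=2^{-n}\zeta_i$. Fix all parameters except the second entry of $\gamma$, which translates $Y$. Let $E_i$ be the set of values of this entry for which the $i$th needle contains an old point and is not overfull.

If an interval of length at most $Bw_i/2$ meets $E_i$, then as above at most $C_0B\Lambda v$ old points can enter the $i$th needle during that interval. Each stays for an interval of length $10w_i$. So for any interval $J$ of length at least $Bw_i/2$, the set $E_i\cap J$ is covered by intervals of length $10w_i$ whose total length is at most $40C_0\Lambda v$ times that of $J$. Since $10w_i>Bw_{i+1}/2$, we can apply this repeatedly, starting from $J=[0.4,0.6]$. Hence $\bigcap_iE_i$ has probability at most $(40C_0\Lambda v)^m$.

There are at most $\Delta^L$ choices for the walk (allowing pauses), $2^{L+1}$ for the cells on it, and $n^m$ for their scales. So the probability is at most
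$$2(2\Delta)^L(40C_0\Lambda vn)^m\le2(2\Delta)^L(C_1\theta)^m$$
for an absolute constant $C_1$. Since $m\asymp L\asymp\log n$, this is at most $n^{-2}$ when $\theta$ is small enough. □

## 7 Lower Bounds on Test Set Size

We first find one competing polynomial. We then combine many of them to obtain the dependence on the degree.

**Proposition 7.1** *If $\theta$ is a small enough absolute constant and $n$ is large, then there are parameters in $\Omega$ and a point $(a,b)\in[0,1)^2$ such that $g_{a,b}\le0$ on $S$.*

**Proof:** Discard every cell that is crowded, swamped, or within distance $L$ of a bad cell. By Lemmas 5.1 and 5.2 and Proposition 6.2, the integral over $G$ of the number of discarded cells is
$$\lesssim n2^n\,(\theta/n+n^{-1.19}).$$
Recall that $\Pr(G)\ge\frac12$. So for small $\theta$ and large $n$, we can fix parameters in $G$ for which at most $2^n/(2K)$ cells are discarded.

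Assume that every $g_{a,b}$ is positive at some point of $S$. By Lemma 4.2(a), Theorem 3.1 applies to the set of cells occupied by points of $S$. It gives a walk of at most $Kk$ steps through $k\ge2^n/K$ pairwise nonadjacent occupied cells. At least $k/2$ of these cells are not discarded. Cut the walk into at most $2Kk/L$ pieces of at most $L$ steps each. One piece visits a set $\mathcal R$ of at least $L/(4K)$ of these undiscarded cells. The first cell $R_0$ of this piece is not bad, since otherwise all of $\mathcal R$ would have been discarded.

For each $R\in\mathcal R$, choose a point $p_R\in S$ that occupies $R$, say at scale $\zeta$. Choose $q_R\in V_\zeta$ with $|p_R-q_R|<h$. By (1),
$$\|F(p_R)-F(q_R)\|_R\le2^{n+2}\cdot\tfrac54h\le\zeta/16,$$
so $q_R$ lies in $(R,\zeta)$. The points $q_R$ are distinct. Indeed, suppose that $q_R=q_{R'}$, where $R$ has the larger scale $\zeta$. The same estimate gives $\|F(p_R)-F(p_{R'})\|_R\le\zeta/8$, contrary to Lemma 4.2(b). Since $R$ is not swamped, $q_R$ is young or old for its needle.

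If any of the $q_R$ are young, let $q$ be a young one whose needle has the largest $\ell$. Since (B2) fails, all the young $q_R$ are within $r_q$ of $q$, and hence within $3r_i$ of a single center $o_i$. As $h\le2^{-24n}\le r_i$, the corresponding points $p_R$ all belong to the cluster $S_i$. None of their cells is crowded, so these cells are more than $16K$ apart. There are therefore at most $L/(16K)+1\le L/(8K)$ of them.

It follows that at least $L/(8K)$ of the $q_R$ are old. List them in order of scale and take every second one, starting with the first. This gives at least $m$ points. Since (B3) fails, their scales differ pairwise by factors greater than $B$. Thus (B4) holds and $R_0$ is bad, which is a contradiction. □

From now on $\theta$ is fixed and is absorbed into the implied constants.

**Proof of Theorem 2.2:** Take the least $n$ with $2^{100n}\ge N$. By Propositions 7.1 and 4.1, some polynomial $g_{a,b}-2^{-101n}$ has the required properties. □

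**Proof of Theorem 2.3:** The upper bound is Theorem 2.1. For the lower bound, put
$$D'=D-\deg f,\qquad t=\Big\lfloor\frac{D'-14}{302}\Big\rfloor,\qquad k=\binom{t+5}5\gtrsim(D')^5.$$
Choose $k$ points in $[0,\frac14]^5$ at which interpolation by polynomials of degree at most $t$ is uniquely solvable. Place a closed cube of side $\delta\le\frac14$ with its lowest corner at each point. For $\delta$ small enough in terms of $t$, the cubes are disjoint and interpolation is uniquely solvable for any choice of one point from each cube. By compactness, the Lagrange polynomials of all such choices have coefficients bounded in terms of $t$. This remains true after translating all the cubes by any vector in $[0,\frac12]^5$.

Let $S$ have at most $N$ points, where $N$ is now any integer that is large in terms of $D$. Under a uniformly random such translation, each cube contains at most $32\delta^5N$ points of $S$ on average. So for some translation at least $k/2$ of the cubes contain at most $64\delta^5N$ points each. Call these cubes *good*, and let $n$ be least with $2^{100n}\ge64\delta^5N$.

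Apply Propositions 7.1 and 4.1 in each good cube, after rescaling. For the $i$th cube this gives a polynomial $g_i$ of degree at most 14. It is positive only inside that cube, so $g_i\le0$ on all of $S$. It is at least $2^{-100n}$ on a set $E_i$ of diameter at most $3\cdot2^{-n}$ and volume
$$\gtrsim\delta^5n2^{-100n}\gtrsim\frac nN\gtrsim\frac{\log N}N .$$
These constants are absolute once $N$ is large in terms of $D$.

Choose one point from each cube, taking it in $E_i$ when the cube is good. Let $\lambda_i$ be the Lagrange polynomials of these points, and put
$$g=\sum_{i\text{ good}}\lambda_i^{302}\,g_i-2^{-101n}.$$
Then $\deg g\le D'$ and $g<0$ on $S$. On $E_i$ we have $\lambda_i\ge\frac12$. For $j\ne i$ we have $|\lambda_j|=O_D(2^{-n})$ and $|g_j|=O_D(2^{200n})$ there. Hence on $E_i$,
$$g\ge2^{-302}\,2^{-100n}-O_D(2^{-102n})-2^{-101n}>0 .$$

The concept $[-fg]$ belongs to $Q_D$ and agrees with $[f]$ on $S$. It disagrees with $[f]$ wherever $g>0$ and $f\ne0$. The zero set of $f$ has volume zero, so the error is at least $c_1k(\log N)/N$ for an absolute constant $c_1>0$. For $N=\lfloor\frac{c_1k}{2\epsilon}\log\frac1\epsilon\rfloor$ and $\epsilon<\epsilon_0(D)$, this error exceeds $\epsilon$. So $S$ is not a test set. □

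## 8 Conclusion and Open Problems

We have determined, up to absolute constants and for small $\epsilon$, the number of points needed to test a cube, a halfspace or a ball against polynomial concepts in five dimensions under the uniform distribution. The result requires the allowed degree to exceed that of the target by at least 14. The answer is the bound given by random sampling, so the test set size behind Romanik's general testability theorem cannot be reduced for these classes. Projecting a test set onto five coordinates shows that the order $\frac1\epsilon\log\frac1\epsilon$ is also correct for the whole cube in every fixed dimension at least five and every fixed degree at least 14.

We have not tried to minimize the degree or the dimension. Our construction uses two independent logarithmic parameters, the level and the scale, and we do not know whether the tight bound holds in the unit square. The regions on which our concepts err are also far from convex. The proof therefore says nothing about the problem of Danzer and Rogers, which asks whether $O(1/\epsilon)$ points can meet every convex subset of the square of area $\epsilon$ (see [SW16]).

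## References

[AHKWW14] Omer Angel, Alexander E. Holroyd, Gady Kozma, Johan Wästlund, and Peter Winkler. The Phase Transition for Dyadic Tilings. *Transactions of the American Mathematical Society*, 366, 2014. arXiv:1107.2636.

[Alo12] Noga Alon. A Non-linear Lower Bound for Planar Epsilon-Nets. *Discrete & Computational Geometry*, 47(2):235–244, 2012.

[BEHW89] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred Warmuth. Learnability and the Vapnik-Chervonenkis Dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[BMN11] Boris Bukh, Jiří Matoušek, and Gabriel Nivasch. Lower Bounds for Weak Epsilon-Nets and Stair-Convexity. *Israel Journal of Mathematics*, 182:199–228, 2011.

[GSW19] Larry Guth, Noam Solomon, and Hong Wang. Incidence Estimates for Well Spaced Tubes. *Geometric and Functional Analysis*, 29:1844–1863, 2019.

[Han16] Steve Hanneke. The Optimal Sample Complexity of PAC Learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

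[HS26] Ilay Hoshen and Wojciech Samotij. Optimal Lower Bounds for Epsilon-Nets for Lines in the Plane. arXiv:2608.11457, 2026.

[HW87] David Haussler and Emo Welzl. ε-Nets and Simplex Range Queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[KPW92] János Komlós, János Pach, and Gerhard Woeginger. Almost Tight Bounds for ε-Nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

[PS10] Yuval Peres and Wilhelm Schlag. Two Erdős Problems on Lacunary Sequences: Chromatic Number and Diophantine Approximation. *Bulletin of the London Mathematical Society*, 42(2):295–300, 2010.

[PT13] János Pach and Gábor Tardos. Tight Lower Bounds for the Size of Epsilon-Nets. *Journal of the American Mathematical Society*, 26(3):645–658, 2013.

[Rom97] Kathleen Romanik. Approximate Testing and Its Relationship to Learning. *Theoretical Computer Science*, 188:79–99, 1997.

[Rot54] Klaus F. Roth. On Irregularities of Distribution. *Mathematika*, 1:73–79, 1954.

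[SW16] Yaar Solomon and Barak Weiss. Dense Forests and Danzer Sets. *Annales Scientifiques de l'École Normale Supérieure*, 49(5):1053–1074, 2016.

[Tim07] Ádám Timár. Cutsets in Infinite Graphs. *Combinatorics, Probability and Computing*, 16(1):159–166, 2007.
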